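\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,booktabs,enumitem,xspace}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{hyperref}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sig}{\bm{\Sigma}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Av}{\mathbb{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\loren}{\textsc{LOREN}\xspace}
\newcommand{\calm}{\textsc{CALM}\xspace}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
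\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Escaping Saddle Points at a Dimension-Free Rate\\ in Zeroth-Order Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We present \calm, a variant of the zeroth-order (ZO) optimizer \loren of Seung, Lee and Ko that reaches second-order stationary points with a number of forward passes independent of the dimension $d$. The convergence theorem for \loren controls only the gradient and deteriorates with $d$, and existing bounds for escaping saddle points from function values are at least linear in $d$. We remove this dependence by (i) letting the size of the leave-one-out population adapt to the observed losses, (ii) topping up the variance injected by each update to a fixed level, and (iii) giving an escape argument that does not confine the iterates to a small ball. Suppose that the Hessian is $M$-Lipschitz, and that its trace and the smoothness constant are at most $\Gamma$. For gradient variance $\sigma^2$ and initial gap $\Delta$, \calm finds a point with $\norm{\nabla f}\le\eps$ and $\nabla^2f\succeq-\sqrt{M\eps}\,\Id$ in $\widetilde{\mathcal O}(\Gamma\Delta(\sigma^2+\eps^2)/\eps^4)$ forward passes. It works in place and uses a constant number of passes per step on average. In high dimension the bound is optimal up to logarithmic factors, none of which involves $d$.
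\end{abstract}

\section{Introduction}
\label{sec:intro}
Zeroth-order (ZO) optimizers such as MeZO~\cite{malladi} fine-tune large language models from loss values alone, at roughly the memory cost of inference. \loren~\cite{seung} adds a learned low-rank perturbation covariance and a REINFORCE leave-one-out (RLOO) baseline, partly in order to avoid stalling at saddle points. Its main theorem bounds the squared gradient norm after $T$ steps by $\mathcal O(d/\sqrt T)$, where $d$ is the number of parameters.

This guarantee has two limitations. First, a saddle point satisfies it. Second, it says nothing until $T$ is of order $d^2$. Each limitation has a known remedy: there are ZO methods that escape saddle points~\cite{flokas,zxg,zg,ren}, and there are gradient bounds in which a Hessian trace replaces $d$~\cite{dpzero,trace}. The remedies, however, conflict. Escape proofs keep the iterates in a Euclidean ball on which the Hessian is almost constant. A ZO update moves every coordinate by about the same amount, so with a dimension-free learning rate and large $d$ it leaves that ball in a single step.

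In this paper, we resolve the conflict with \calm (\textbf{C}onstant-variance, \textbf{A}daptive-population, \textbf{L}eave-one-out \textbf{M}ethod). It rests on three ideas:
\begin{enumerate}[label=(\roman*),leftmargin=*,noitemsep]
\item The number of perturbations is chosen sequentially, so that the RLOO weights always have bounded norm. In the small-radius limit the update stays exactly unbiased, and no clipping is needed.
\item One more perturbation, which costs no forward pass, raises the injected variance to a fixed level. The iteration becomes a Langevin step plus an error whose Euclidean norm is smaller than one coordinate of the Langevin noise.
\item An upper bound on the Hessian trace implies that, unless the loss falls, negative curvature persists under this noise, however far the noise moves the iterate. We show that at a saddle point either the loss falls or the smallest eigenvalue becomes still more negative. Neither can happen often.
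\end{enumerate}
Table~\ref{tab:rates} compares the resulting bounds with earlier ones. Our contributions are the following:
\begin{itemize}[leftmargin=*,noitemsep]
\item We strengthen the guarantee of~\cite{seung} from first-order to second-order stationarity, and its rate from $d/\sqrt T$ to $\sqrt{\Gamma/T}$ (Theorem~\ref{thm:main}). The covariance may be relearned between epochs by any rule.
\item To our knowledge, this is the first bound for finding second-order stationary points from function values that does not depend on $d$, even without noise. It needs only an upper bound on the signed trace of the Hessian at each point. The eigenvectors may move, and the gradient noise need only have finite variance.
\item The bound is optimal up to logarithms in high dimension (Corollary~\ref{cor:sosp} and Proposition~\ref{prop:lower}). Since $\Gamma=dL$ is valid for every $L$-smooth objective, it also gives $\widetilde{\mathcal O}(d\eps^{-2})$ exact evaluations with constantly many per step on average. The two-point method of~\cite{ren} has the worst-case bound $\widetilde{\mathcal O}(d\eps^{-5/2})$.
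\end{itemize}

\begin{table}[tb]
\centering
\footnotesize
\caption{Forward passes needed for accuracy $\eps$, showing only $d$, $\Gamma$ and $\eps$. The bounds that are linear in $d$ but have a better exponent of $\eps$ remain preferable when $d$ is small.}
\label{tab:rates}
\begin{tabular}{llcc}
\toprule
Method & Stationarity & Exact values & Minibatch noise\\
\midrule
\loren~\cite{seung} & first order & $\mathcal O(d^2\eps^{-4})$ & $\mathcal O(d^2\eps^{-4})$\\
ZO-SGD~\cite{ghadimi} & first order & $\mathcal O(d\eps^{-2})$ & $\mathcal O(d\eps^{-4})$\\
Perturbed two-point method~\cite{ren} & second order & $\widetilde{\mathcal O}(d\eps^{-5/2})$ & --\\
Negative curvature search~\cite{zxg} & second order & $\widetilde{\mathcal O}(d\eps^{-2})$ & $\widetilde{\mathcal O}(d\eps^{-3})$\\
Perturbed acceleration~\cite{zg} & second order & $\widetilde{\mathcal O}(d\eps^{-7/4})$ & --\\
\midrule
\calm & second order & $\widetilde{\mathcal O}(\Gamma\eps^{-2})$ & $\widetilde{\mathcal O}(\Gamma\eps^{-4})$\\
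\bottomrule
\end{tabular}
\end{table}

\section{Related Work}
\label{sec:related}
Three lines of research bear on our result.

\textbf{Preconditioned ZO Methods }
HiZOO~\cite{hizoo} rescales perturbations by a diagonal Hessian estimate, and \loren~\cite{seung} learns a Kronecker-structured covariance by an evolution strategy. Convergence rates for covariance-adapting evolution strategies on convex problems appear in~\cite{es}. Rank-based strategies~\cite{hansen} combine perturbations with weights of fixed norm, but ranking discards the size of the minibatch gradient. \calm also fixes the norm of its weights, while retaining the mean of the RLOO estimator~\cite{kool}.

\textbf{Dimension Dependence of ZO Methods }
The $\mathcal O(d\eps^{-4})$ bound of Ghadimi and Lan~\cite{ghadimi} cannot be improved in general~\cite{xia,zhang26}. Malladi et al.~\cite{malladi}, Yue et al.~\cite{yue} and Zhang et al.~\cite{dpzero} replace $d$ by an effective dimension of the Hessian, and~\cite{trace} proves first-order nonconvex rates under Hessian trace-norm conditions. Yue et al.\ also treat second-order stationarity, with a bound that retains an additive term linear in $d$. Our gradient estimate uses the same trace mechanism as these works. What is new is the curvature estimate at the same learning rate.

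\textbf{Escaping Saddle Points }
Jin et al.~\cite{jin} analyze perturbed gradient methods by coupling two runs whose noise is reflected along a direction of negative curvature. Hitting times of Langevin dynamics are studied in~\cite{cdt}. ZO counterparts typically estimate a whole gradient by coordinate differences~\cite{flokas,zxg,zg}. The closest work is that of Ren, Tang and Li~\cite{ren}, who add isotropic noise to a two-point method. We take the added noise from these papers and the reflection coupling from~\cite{jin}. We replace their localization of the iterates, which is unavailable at a dimension-free learning rate, by Lemmas~\ref{lem:deficit}--\ref{lem:escape}.

\section{Preliminaries}
\label{sec:prelim}
\subsection{Notations}
We write $\norm{\cdot}$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\norm{\vec x}_{\Sig}^2=\vec x^\top\Sig\vec x$. For a real number $t$, let $t_\pm=\max\{\pm t,0\}$. For a symmetric matrix $\vec H$, let $\lambda_-(\vec H)=\max\{0,-\lambda_{\min}(\vec H)\}$. The letter $C$ denotes an absolute constant that may change from line to line. The target accuracy is $\eps$ and the smoothing radius is $\mu$.

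\subsection{Second-Order Stationary Points}
The objective is $f(\vec x)=\E_\xi[\ell(\vec x;\xi)]$ on $\R^d$, where $\xi$ is a minibatch. A forward pass returns one value of $\ell$. Throughout, $L$ is the Lipschitz constant of the minibatch gradients, $\sigma^2$ bounds their variance, $M$ is the Lipschitz constant of $\nabla^2f$, and $\Delta$ bounds the initial gap. The formal statements are Assumptions~\ref{as:smooth}--\ref{as:hess}.

\begin{definition}[Second-order stationarity~\cite{np}]
A point $\vec x$ is an $\eps$-second-order stationary point if $\norm{\nabla f(\vec x)}\le\eps$ and $\lambda_-(\nabla^2f(\vec x))\le\sqrt{M\eps}$.
\end{definition}

\begin{definition}[Trace bound]\label{def:trace}
Let $\mathcal S$ be a set of covariance matrices with $\vec 0\prec\Sig\preceq\Id$. A number $\Gamma\ge L$ is a trace bound for $\mathcal S$ if
\[
\tr\bigl(\Sig\nabla^2f(\vec x)\bigr)\le\Gamma\qquad\text{for all }\vec x\in\R^d,\ \Sig\in\mathcal S.
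\]
\end{definition}
The value $dL$ is always a trace bound. So is any $\Gamma\ge L$ that bounds the sum of the positive eigenvalues of $\nabla^2f(\vec x)$ at every $\vec x$.

\subsection{The \loren Update}
For an $m\times n$ layer, the covariance of \loren, multiplied by its damping $\rho$, is
\begin{equation}\label{eq:cov}
\Sig(\vec a)=\Id_m\otimes\Bigl(\Id_n-\frac{\vec a\vec a^\top}{\rho+\norm{\vec a}^2}\Bigr),\qquad\vec a\in\R^n.
\end{equation}
Given $\vec u_1,\dots,\vec u_K\sim\Nor(\vec 0,\Id_d)$ and the values $y_i=\ell(\vec x+\mu\Sig^{1/2}\vec u_i;\xi)/\mu$ with mean $\bar y_K$, the update is
\begin{equation}\label{eq:rloo}
\vec x\gets\vec x-\Sig^{1/2}\sum_{i=1}^Kc_i\vec u_i,\qquad c_i=\frac{\eta\,(y_i-\bar y_K)}{K-1}.
\end{equation}
Apart from a smoothing error, the bound in~\cite{seung} has order $(dL\Delta+\rho\sigma^2)/(\alpha\sqrt T)$, where $\alpha$ is the smallest eigenvalue of~\eqref{eq:cov} during the run.\footnote{The bound is printed for the minibatch gradient, whose second moment cannot vanish under persistent noise; we read it as a bound on $\nabla f$. Its proof applies smoothness to the minibatch losses, and we make that assumption explicit.}

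\section{Methods}
\label{sec:methods}
We first derive the \calm update and then state its guarantees.

\subsection{Bounded Leave-One-Out Weights}
For small $\mu$, the values $y_i$ depend only on the components of the $\vec u_i$ along the minibatch gradient. In every other direction, \eqref{eq:rloo} adds Gaussian noise of variance $\norm{\vec c}^2$. This variance depends on the current point, so two nearby runs receive different noise in all $d$ directions and cannot be compared. We therefore make it constant, and begin by bounding it.

Fix $\kappa\ge\sigma$ with $\kappa>0$. A \emph{probe} draws $(\vec u,\omega)\sim\Nor(\vec 0,\Id_{d+1})$ and records $\vec u$ and
\begin{equation}\label{eq:probe}
y=\ell(\vec x+\mu\Sig^{1/2}\vec u;\xi)/\mu+\kappa\omega.
\end{equation}
The dither $\kappa\omega$ masks the finite-difference error. All probes in a step use the same minibatch. As in Stein's two-stage procedure~\cite{stein}, a pilot sets the sample size. We take four probes, let $S^\circ$ be the sum of the squared deviations of their values from their mean, and put $K_0=1+\lceil S^\circ/\kappa^2\rceil$. For fresh probes $y_1,y_2,\dots$, let $S_k=\sum_{i\le k}(y_i-\bar y_k)^2$ and
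\begin{equation}\label{eq:weights}
V=\frac{S_{K_0}}{K_0-1},\qquad K=\min\{k\ge K_0:\kappa^2S_k\ge V^2\},\qquad c_i=\frac{\eta V}{S_K}(y_i-\bar y_K).
\end{equation}
If $K=K_0$, these are the weights in~\eqref{eq:rloo}. In every case $\norm{\vec c}^2=\eta^2V^2/S_K\le\eta^2\kappa^2$.

\subsection{Constant-Variance Updates}
Let $s=100\eta\kappa$ and draw one more $\vec u_0\sim\Nor(\vec 0,\Id_d)$. The \calm update is
\begin{equation}\label{eq:update}
\vec x\gets\vec x+\Sig^{1/2}\Bigl(-\sum_{i=1}^Kc_i\vec u_i+\sqrt{s^2-\norm{\vec c}^2}\;\vec u_0\Bigr).
\end{equation}
We call a step \emph{linearized} if the loss in~\eqref{eq:probe} is replaced by $\ell(\vec x;\xi)+\mu\langle\nabla\ell(\vec x;\xi),\Sig^{1/2}\vec u\rangle$. Linearized steps are used only in the analysis. Their law is derived in Appendix~\ref{app:derive}.

\begin{proposition}\label{prop:step}
Let $\vec g=\Sig^{1/2}\nabla f(\vec x)$. The result of a linearized step from $\vec x$ has the law of
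\[
\vec x+\Sig^{1/2}\bigl(-\eta\vec g+\vec b+(s^2\Id-\vec v\vec v^\top)^{1/2}\vec z\bigr),
\]
where $\vec z\sim\Nor(\vec 0,\Id_d)$ is independent of $(\vec b,\vec v)$, $\E\vec b=\vec 0$, $\E\norm{\vec b}^2\le3\eta^2\kappa^2$ and $\norm{\vec v}\le\eta\kappa$. The expected number of probes is at most $17+9(\norm{\vec g}^2+\sigma^2)/\kappa^2$.
\end{proposition}

\subsection{Algorithm}
Algorithm~\ref{alg:calm} repeats this update in epochs of geometric length, a device of Lei and Jordan~\cite{lei}. The covariance is fixed within an epoch. In Line~\ref{line:cov} it may be any measurable function of the earlier iterates and recorded probes. For example, one may update $\vec a$ at every step by the rule of~\cite{seung} and install $\Sig(\vec a)$ when an epoch begins.

\begin{algorithm}[tb]
\DontPrintSemicolon
\KwIn{Initial point $\vec x$, accuracy $\eps$, bounds $\Gamma$ and $\sigma$, radius $\mu$, number of epochs $J$, mean epoch length $N$}
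$\kappa\gets\sqrt{\sigma^2+\eps^2}$,\quad $\eta\gets\eps^2/(10^4\,\Gamma\kappa^2)$,\quad $s\gets100\eta\kappa$\;
\For{$j=1$ \KwTo $J$}{
Choose $\Sig_j\in\mathcal S$\label{line:cov}\;
Draw $\tau\in\{0,1,\dots\}$ with $\Prob(\tau=t)=N^t/(N+1)^{t+1}$\;
\For{$t=1$ \KwTo $\tau$}{
Draw a fresh minibatch $\xi$ and compute $K_0$ from four probes\;
Take new probes and compute $K$ and $\vec c$ by~\eqref{eq:weights}\;
Update $\vec x$ by~\eqref{eq:update} with $\Sig=\Sig_j$\;
}
$\vec x^{(j)}\gets\vec x$\;
}
\Return $(\hat{\vec x},\hat\Sig)=(\vec x^{(j)},\Sig_j)$ for an independent uniform $j\in\{1,\dots,J\}$\;
\caption{\calm}
\label{alg:calm}
\end{algorithm}

\textbf{Memory Complexity }
As in~\cite{malladi}, the perturbations can be regenerated from a seed and applied in place. The output index can be drawn first and the run stopped there. With the covariance~\eqref{eq:cov}, the additional state is $\mathcal O(n)$ numbers together with the $K$ values of the current step.

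\subsection{Convergence Analysis}
Our main theorem bounds the gradient and the negative curvature at the same point. Here $T=JN$ is the expected number of steps, and
\begin{equation}\label{eq:iota}
\iota=8\log\Bigl(e+\frac{\Gamma^2}{M\eps}\Bigr).
\end{equation}

\begin{theorem}\label{thm:main}
Suppose that the losses are $L$-smooth, their gradients have variance at most $\sigma^2$, and $\nabla^2f$ is $M$-Lipschitz (Assumptions~\ref{as:smooth}--\ref{as:hess} in Appendix~\ref{app:conv}). Let $\Gamma$ be a trace bound for $\mathcal S$, and let $\eps>0$ and $\delta\in(0,1)$. Run Algorithm~\ref{alg:calm} with
\[
T\ge\frac{\Delta}{\eta\eps^2}=\frac{10^4\,\Gamma\Delta(\sigma^2+\eps^2)}{\eps^4},\qquad0<\mu\le\frac{\delta\kappa}{11LdT}.
\]
Then, possibly on an enlarged probability space, there is an event $\mathcal G$ with $\Prob(\mathcal G)\ge1-\delta$ such that
\begin{align}
\E\bigl[\mathbf 1_{\mathcal G}\cdot(\text{number of forward passes})\bigr]&\le53\,T,\label{eq:cost}\\
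\E\bigl[\mathbf 1_{\mathcal G}\,\norm{\nabla f(\hat{\vec x})}_{\hat\Sig}^2\bigr]&\le4\eps^2,\label{eq:first}\\
\E\bigl[\mathbf 1_{\mathcal G}\,\lambda_-\bigl(\hat\Sig^{1/2}\nabla^2f(\hat{\vec x})\hat\Sig^{1/2}\bigr)\bigr]&\le C\Bigl(\iota^{5/4}\sqrt{M\eps}+\frac{\iota^2}{\eta N}\Bigr).\label{eq:second}
\end{align}
Only~\eqref{eq:second} uses the Lipschitz continuity of the Hessian.
\end{theorem}

Choosing $\eps$ so that the condition on $T$ is an equality gives
\[
\eps^2\le100\,\sigma\sqrt{\frac{\Gamma\Delta}{T}}+\frac{10^4\,\Gamma\Delta}{T}.
\]
The last term of~\eqref{eq:second} is dominated by the first once $\eta N\ge\iota/\sqrt{M\eps}$. The dimension enters only through the radius $\mu$.

If every $\Sig_j\succeq\alpha\Id$, then~\eqref{eq:first} and~\eqref{eq:second} give Euclidean bounds after division by $\alpha$, as in~\cite{seung}. The factor can also be avoided. If $\Id\in\mathcal S$, $J$ is even and every even epoch uses $\Sig_j=\Id$, then a uniformly chosen even epoch satisfies twice these bounds, whatever is learned in the odd epochs.

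\begin{corollary}\label{cor:sosp}
Under the same assumptions, let $\mathcal S=\{\Id\}$ and $0<\eps\le\min\{\sqrt{L\Delta},(M\Delta^2)^{1/3}\}$. With suitable inputs, and with probability at least $2/3$, Algorithm~\ref{alg:calm} returns an $\eps$-second-order stationary point within
\[
C\,\frac{\Gamma\Delta(\sigma^2+\eps^2)}{\eps^4}\,\log^{10}\Bigl(e+\frac{\Gamma^2}{M\eps}\Bigr)
\]
forward passes.
\end{corollary}

A standard estimation argument (Appendix~\ref{app:lower}) shows that a small gradient alone already costs this much, up to the logarithm.

\begin{proposition}\label{prop:lower}
Let $\mathcal S=\{\Id\}$, $\Gamma\ge L$, $\eps^2\le L\Delta/512$ and $d\ge\Gamma\Delta/(128\eps^2)$. Suppose that an algorithm makes at most $P$ forward passes and returns a point with $\norm{\nabla f}\le\eps$ with probability at least $2/3$ on every instance satisfying Assumptions~\ref{as:smooth}--\ref{as:hess} with trace bound $\Gamma$. Then $P\ge\Gamma\Delta(\sigma^2+\eps^2)/(C\eps^4)$, even if minibatches may be reused freely.
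\end{proposition}

\section{Conclusions}
\label{sec:conclusion}
Two changes to the \loren update, an adaptive population and a constant injected variance, yield second-order stationary points at the optimal dimension-free cost of first-order ones, up to logarithms. The theorem concerns the modified update and makes no claim about the original one. Its curvature bound needs a Lipschitz Hessian, the number of passes per step is constant only on average, and the constants have not been tuned for practice. We leave open whether the covariance can change at every step and whether the logarithm can be removed.

\begin{thebibliography}{99}
\small
\bibitem{blm} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{cdt} X.~Chen, S.~S. Du, and X.~T. Tong. On stationary-point hitting time and ergodicity of stochastic gradient Langevin dynamics. \emph{JMLR}, 21, 2020.
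\bibitem{duchi} J.~C. Duchi, M.~I. Jordan, M.~J. Wainwright, and A.~Wibisono. Optimal rates for zero-order convex optimization: The power of two function evaluations. \emph{IEEE Trans. Inf. Theory}, 61(5), 2015.
\bibitem{flokas} L.~Flokas, E.-V. Vlatakis-Gkaragkounis, and G.~Piliouras. Efficiently avoiding saddle points with zero order methods: No gradients required. In \emph{NeurIPS}, 2019.
\bibitem{ghadimi} S.~Ghadimi and G.~Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. \emph{SIAM J. Optim.}, 23(4), 2013.
\bibitem{hansen} N.~Hansen. The CMA evolution strategy: A tutorial. arXiv:1604.00772, 2016.
\bibitem{jin} C.~Jin, P.~Netrapalli, R.~Ge, S.~M. Kakade, and M.~I. Jordan. On nonconvex optimization for machine learning: Gradients, stochasticity, and saddle points. \emph{J. ACM}, 68(2), 2021.
\bibitem{kool} W.~Kool, H.~van Hoof, and M.~Welling. Buy 4 REINFORCE samples, get a baseline for free! ICLR workshop, 2019.
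\bibitem{lei} L.~Lei and M.~I. Jordan. Less than a single pass: Stochastically controlled stochastic gradient. In \emph{AISTATS}, 2017.
\bibitem{malladi} S.~Malladi, T.~Gao, E.~Nichani, A.~Damian, J.~D. Lee, D.~Chen, and S.~Arora. Fine-tuning language models with just forward passes. In \emph{NeurIPS}, 2023.
\bibitem{np} Y.~Nesterov and B.~T. Polyak. Cubic regularization of Newton method and its global performance. \emph{Math. Program.}, 108, 2006.
\bibitem{ren} Z.~Ren, Y.~Tang, and N.~Li. Escaping saddle points in zeroth-order optimization: The power of two-point estimators. In \emph{ICML}, 2023.
\bibitem{seung} H.~Seung, J.~Lee, and H.~Ko. Low-rank curvature for zeroth-order optimization in LLM fine-tuning. arXiv:2511.07971, 2025.
\bibitem{stein} C.~Stein. A two-sample test for a linear hypothesis whose power is independent of the variance. \emph{Ann. Math. Statist.}, 16(3), 1945.
\bibitem{xia} Y.~Xia and X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652, 2026.
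\bibitem{yue} P.~Yue, L.~Yang, C.~Fang, and Z.~Lin. Zeroth-order optimization with weak dimension dependency. In \emph{COLT}, 2023.
\bibitem{zhang26} H.~Zhang, W.~Wu, C.~Zhang, Y.~Li, C.~Zheng, C.~Fang, H.~Li, and Z.~Lin. Joint lower bounds for zeroth-order nonconvex optimization on Euclidean balls. arXiv:2610.00275, 2026.
\bibitem{zg} H.~Zhang and B.~Gu. Faster gradient-free methods for escaping saddle points. In \emph{ICLR}, 2023.
\bibitem{zxg} H.~Zhang, H.~Xiong, and B.~Gu. Zeroth-order negative curvature finding: Escaping saddle points without gradients. In \emph{NeurIPS}, 2022.
\bibitem{dpzero} L.~Zhang, B.~Li, K.~K. Thekumparampil, S.~Oh, and N.~He. DPZero: Private fine-tuning of language models without backpropagation. In \emph{ICML}, 2024.
\bibitem{hizoo} Y.~Zhao, S.~Dang, H.~Ye, G.~Dai, Y.~Qian, and I.~W. Tsang. Second-order fine-tuning without pain for LLMs: A Hessian informed zeroth-order optimizer. In \emph{ICLR}, 2025.
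\bibitem{trace} Revisiting the dimension dependence of zeroth-order optimization under Hessian trace-norm conditions. arXiv:2612.06907.
\bibitem{es} A stochastic optimization perspective on evolution strategies. arXiv:2612.39859.
\end{thebibliography}

\appendix
\section*{Appendix}

\section{Derivation of the Update}
\label{app:derive}
We prove Proposition~\ref{prop:step}. Condition on $\xi$ and put
\[
\vec g_\xi=\Sig^{1/2}\nabla\ell(\vec x;\xi),\qquad G=(\norm{\vec g_\xi}^2+\kappa^2)^{1/2},\qquad\vec e=\vec g_\xi/G.
\]
A linearized probe has the value $y_i=\ell(\vec x;\xi)/\mu+G\zeta_i$, where $\zeta_i=(\langle\vec g_\xi,\vec u_i\rangle+\kappa\omega_i)/G$ is standard normal. Since $\E[\zeta_i\vec u_i]=\vec e$,
\[
\vec u_i=\zeta_i\vec e+\vec u_i^\perp,\qquad\vec u_i^\perp\sim\Nor(\vec 0,\Id-\vec e\vec e^\top)\text{ independent of }\zeta_i.
\]
Let $W$ consist of $\xi$ and all the $\zeta_i$, including those of the pilot. The law of $W$ does not depend on $\vec x$, and $K_0,V,K,\vec c$ are functions of $(\vec x,W)$.

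\subsection{Law of a Linearized Step}
Because $\sum_{i\le K}(y_i-\bar y_K)\zeta_i=S_K/G$, we have $\sum_{i\le K}c_i\zeta_i=\eta V/G$, whatever the value of $K$. Put $Q=V/G^2$. Given $W$, the vector in parentheses in~\eqref{eq:update} is therefore Gaussian, with mean $-\eta Q\vec g_\xi$ and covariance
\[
\norm{\vec c}^2(\Id-\vec e\vec e^\top)+(s^2-\norm{\vec c}^2)\Id=s^2\Id-\norm{\vec c}^2\vec e\vec e^\top.
\]
This is the stated representation with $\vec b=-\eta(Q\vec g_\xi-\vec g)$ and $\vec v=\norm{\vec c}\vec e$. Clearly $\norm{\vec v}\le\eta\kappa$.

Given $\xi$ and $K_0$, the variable $(K_0-1)Q$ is $\chi^2_{K_0-1}$. So $Q$ has mean $1$ and variance $2/(K_0-1)\le2\kappa^2/S^\circ$, and $\E\vec b=\vec 0$. The variable $S^\circ/G^2$ is $\chi_3^2$, whose reciprocal has mean $1$. Thus $\E[(Q-1)^2\mid\xi]\le2\kappa^2/G^2$. Using $\Sig\preceq\Id$,
\[
\E\norm{\vec b}^2=\eta^2\E\norm{\vec g_\xi-\vec g}^2+\eta^2\E\bigl[(Q-1)^2\norm{\vec g_\xi}^2\bigr]\le\eta^2(\sigma^2+2\kappa^2)\le3\eta^2\kappa^2.
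\]

\subsection{Number of Probes}
All expectations here are conditional on $\xi$. We have $\E K_0\le2+3G^2/\kappa^2$. By the Helmert transformation, the increments
\[
(S_{k+1}-S_k)/G^2=\tfrac{k}{k+1}(\zeta_{k+1}-\bar\zeta_k)^2,\qquad k\ge1,
\]
are independent $\chi_1^2$ variables. Given $K_0$ and $Q$, the number $K-K_0$ is at most the time that a sum of fresh copies of $\min\{\chi_1^2,1\}$ needs to reach $Q^2G^2/\kappa^2$. These copies are at most $1$ and have mean greater than $1/2$. Wald's identity bounds the expected time by $2(Q^2G^2/\kappa^2+1)$. Since $\E Q^2\le3$,
\[
\E[4+K]\le8+9G^2/\kappa^2=17+9\norm{\vec g_\xi}^2/\kappa^2.
\]
Averaging over $\xi$ completes the proof.\qed

\section{Convergence Analysis}
\label{app:conv}
The analysis rests on the following assumptions.

\begin{assumption}[Smoothness]\label{as:smooth}
For almost every $\xi$, the gradient $\nabla\ell(\cdot;\xi)$ is $L$-Lipschitz. The initial point $\vec x^{(0)}$ satisfies $f(\vec x^{(0)})-\inf f\le\Delta$.
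\end{assumption}
\begin{assumption}[Bounded Variance]\label{as:var}
For every $\vec x$, $\E\nabla\ell(\vec x;\xi)=\nabla f(\vec x)$ and $\E\norm{\nabla\ell(\vec x;\xi)-\nabla f(\vec x)}^2\le\sigma^2$.
\end{assumption}
\begin{assumption}[Lipschitz Hessian]\label{as:hess}
The function $f$ is twice continuously differentiable, and $\norm{\nabla^2f(\vec x)-\nabla^2f(\vec y)}\le M\norm{\vec x-\vec y}$ for all $\vec x,\vec y$, where $M>0$.
\end{assumption}

We use three standard facts about $\vec z\sim\Nor(\vec 0,\Id)$; see~\cite{blm} for the first two. The Poincar\'e inequality states that $\operatorname{Var}\phi(\vec z)\le\E\norm{\nabla\phi(\vec z)}^2$. Gaussian concentration states that a $1$-Lipschitz function of $\vec z$ exceeds its median by more than $t$ with probability at most $e^{-t^2/2}$. Finally, if $\phi$ has a bounded continuous Hessian and $\vec C\succeq\vec 0$, then integration by parts gives
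\begin{equation}\label{eq:heat}
\E\phi(\vec x+\vec C^{1/2}\vec z)-\phi(\vec x)=\frac12\int_0^1\E\tr\bigl(\vec C\,\nabla^2\phi(\vec x+\sqrt t\,\vec C^{1/2}\vec z)\bigr)\,\mathrm dt.
\end{equation}

Until Section~\ref{sec:proofmain} we study linearized steps with a fixed $\Sig\in\mathcal S$, continued indefinitely. We change coordinates so that the objective is $F(\vec x)=f(\Sig^{1/2}\vec x)$. This function is bounded below and $L$-smooth, its Hessian is $M$-Lipschitz, and $\tr\nabla^2F\le\Gamma$. Put $s_0=\eta\kappa$. The parameters satisfy
\[
s=100s_0,\qquad\Gamma s^2=\eta\eps^2,\qquad\eta L\le\eta\Gamma\le10^{-4}.
\]
By Appendix~\ref{app:derive}, the iterates have the law of the Markov chain
\begin{equation}\label{eq:chain}
\vec x_{t+1}=\vec x_t-\eta\nabla F(\vec x_t)+s\vec z_t+\bm\nu_t,\qquad
\bm\nu_t=\vec b_t+\bigl((s^2\Id-\vec v_t\vec v_t^\top)^{1/2}-s\Id\bigr)\vec z_t.
\end{equation}
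Here all the $\vec z_t$ and $W_t$ are independent, and $(\vec b_t,\vec v_t)$ is a fixed function of $(\vec x_t,W_t)$. Let $\mathcal F_t$ be generated by $(\vec z_i,W_i)_{i<t}$. The matrix multiplying $\vec z_t$ in $\bm\nu_t$ has rank at most one and norm at most $s_0$, so
\begin{equation}\label{eq:nu}
\E[\bm\nu_t\mid\mathcal F_t]=\vec 0,\qquad\E[\norm{\bm\nu_t}^2\mid\mathcal F_t]\le4s_0^2.
\end{equation}
Each $\vec x_t$ is square integrable, and hence $F(\vec x_t)$ is integrable. We write $\E_{\vec x}$ for expectation when $\vec x_0=\vec x$, and define
\[
\Lambda(\vec x)=\lambda_-(\nabla^2F(\vec x))\in[0,L],\qquad
D(\vec x)=2\eps^2+\frac{F(\vec x)-\E_{\vec x}F(\vec x_1)}{\eta}.
\]
The function $D$ measures the rate of descent. Our aim is to bound the average of $\Lambda$ in terms of the average of $D$.

\subsection{Bound on the Gradient}
\begin{lemma}\label{lem:descent}
For every $\vec x$, $D(\vec x)\ge\eps^2+\frac12\norm{\nabla F(\vec x)}^2$. Moreover, $F(\vec x_1)-F(\vec x)=\psi+\chi$, where
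\[
\E_{\vec x}\psi=0,\qquad\E_{\vec x}\psi^2\le s^2\bigl(\norm{\nabla F(\vec x)}^2+\E_{\vec x}\norm{\nabla F(\vec x_1)}^2\bigr),\qquad\E_{\vec x}\chi_-\le\eta D(\vec x).
\]
\end{lemma}
\begin{proof}
Let $\vec g=\nabla F(\vec x)$ and $\psi=\langle\vec g,\vec b_0\rangle+\bigl(F(\vec x_1)-\E[F(\vec x_1)\mid W_0]\bigr)$. The two terms are centered and orthogonal. Given $W_0$, the point $\vec x_1$ is Gaussian with covariance $s^2\Id-\vec v_0\vec v_0^\top\preceq s^2\Id$. The Poincar\'e inequality and $\E\norm{\vec b_0}^2\le s^2$ give the bound on $\E\psi^2$.

By~\eqref{eq:heat} and then $L$-smoothness,
\begin{align*}
\chi&=\E[F(\vec x_1)\mid W_0]-F(\vec x)-\langle\vec g,\vec b_0\rangle\\
&\le F(\vec x-\eta\vec g+\vec b_0)-F(\vec x)-\langle\vec g,\vec b_0\rangle+\tfrac12(\Gamma s^2+Ls_0^2)\\
&\le-\tfrac\eta2\norm{\vec g}^2+L\norm{\vec b_0}^2+\tfrac12(\Gamma s^2+Ls_0^2).
\end{align*}
The last two terms are nonnegative, and their total mean is at most $\Gamma s^2=\eta\eps^2$. Hence $\E\chi\le\eta\eps^2-\frac\eta2\norm{\vec g}^2$ and $\E\chi_+\le\eta\eps^2$. Both remaining claims follow from $\E\chi=\eta(2\eps^2-D(\vec x))$ and $\chi_-=\chi_+-\chi$.
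\end{proof}

\subsection{Persistence of Curvature}
Fix a window of $p$ steps, put $h=p\eta$, and assume $h\Gamma\ge1$. In particular $p\ge2$. For a starting point $\vec x$, define
\begin{gather*}
\En=\eta\sum_{k=0}^{2p}\E_{\vec x}D(\vec x_k),\qquad\bar\Lambda=\frac1p\sum_{k=p}^{2p-1}\E_{\vec x}\Lambda(\vec x_k),\qquad r=\sqrt{h\En},\\
q=M^2h^3\En=(Mhr)^2,\qquad\Theta=\bigl(q(1+h\bar\Lambda)\bigr)^{1/3}+\sqrt q.
\end{gather*}
All five are functions of $\vec x$. Lemma~\ref{lem:descent} and $h\Gamma\ge1$ give
\begin{equation}\label{eq:scales}
\En\ge2h\eps^2,\qquad\eta\sum_{k=0}^{2p}\E_{\vec x}\norm{\nabla F(\vec x_k)}^2\le2\En,\qquad2ps^2=\frac{2h\eps^2}{\Gamma}\le r^2.
\end{equation}

We compare the chain with the random walk $\vec y_k=\vec x+s\sum_{t<k}\vec z_t$. Both may be very far from $\vec x$, but they are close to each other. Indeed, $\vec x_k-\vec y_k=-\eta\sum_{t<k}\nabla F(\vec x_t)+\sum_{t<k}\bm\nu_t$. Apply Cauchy--Schwarz to the first sum and Doob's inequality to the second. By~\eqref{eq:nu} and~\eqref{eq:scales},
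\begin{equation}\label{eq:close}
\Bigl(\E_{\vec x}\max_{k\le2p}\norm{\vec x_k-\vec y_k}^2\Bigr)^{1/2}\le2r+(32ps_0^2)^{1/2}\le3r.
\end{equation}

Let $\beta_k=F(\vec x)+\frac12k\Gamma s^2-\E F(\vec y_k)$. By~\eqref{eq:heat} and the trace bound, $0=\beta_0\le\beta_1\le\cdots$. The trace may be very negative, so $\beta_k$ need not be small. The next lemma bounds it by quantities measured along the chain.

\begin{lemma}\label{lem:deficit}
$\beta_p\le C\En\,(1+h\bar\Lambda+\sqrt q)$.
\end{lemma}
\begin{proof}
By~\eqref{eq:scales} and Markov's inequality over the indices, there is $k\in\{p,\dots,2p-1\}$ with
\[
\E_{\vec x}\norm{\nabla F(\vec x_k)}^2\le6\En/h\qquad\text{and}\qquad\E_{\vec x}\Lambda(\vec x_k)\le3\bar\Lambda.
\]
Sum the decomposition of Lemma~\ref{lem:descent} over the first $k$ steps. The terms $\psi$ are martingale differences, with total variance at most $4s^2\En/\eta=4\eps^2\En/\Gamma\le2\En^2$. The negative parts of the terms $\chi$ have total mean at most $\En$. Thus $\E_{\vec x}(F(\vec x)-F(\vec x_k))_+\le3\En$.

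Consider the deterministic closed set
\[
\mathcal B=\bigl\{\vec y:\ F(\vec y)\ge F(\vec x)-24\En,\ \ \norm{\nabla F(\vec y)}^2\le48\En/h,\ \ \Lambda(\vec y)\le24\bar\Lambda\bigr\}.
\]
The point $\vec x_k$ violates each of the three conditions with probability at most $1/8$. By~\eqref{eq:close}, $\norm{\vec x_k-\vec y_k}>9r$ with probability at most $1/9$. So $\mathcal B$ is nonempty, and the median of $R=\dist(\vec y_k,\mathcal B)$ is at most $9r$. Since $\vec y_k\sim\Nor(\vec x,ks^2\Id)$ and $ks^2\le r^2$, Gaussian concentration gives $\E R^i\le Cr^i$ for $i=1,2,3$.

A Taylor expansion at a point of $\mathcal B$ nearest to $\vec y_k$ yields
\[
F(\vec y_k)\ge F(\vec x)-24\En-\sqrt{48\En/h}\,R-12\bar\Lambda R^2-\tfrac M6R^3.
\]
Take expectations and use $\sqrt{\En/h}\,r=\En$, $r^2=h\En$, $Mr^3=\sqrt q\,\En$ and $\frac12k\Gamma s^2\le h\eps^2\le\En$. This proves the stated bound for $\beta_k$, and $\beta_p\le\beta_k$.
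\end{proof}

An interpolation of Landau--Kolmogorov type now turns this bound on values into a bound on second derivatives.

\begin{lemma}\label{lem:persist}
Let $\vec w$ be a fixed unit vector and $\phi(\vec y)=\vec w^\top\nabla^2F(\vec y)\vec w$. For every $k\le p$,
\[
h\,\E_{\vec x}\bigl(\phi(\vec x_k)-\phi(\vec x)\bigr)_+\le C\Theta.
\]
\end{lemma}
\begin{proof}
For every $\vec y$ and $t>0$,
\[
\Bigl|\phi(\vec y)-\frac{F(\vec y+t\vec w)+F(\vec y-t\vec w)-2F(\vec y)}{t^2}\Bigr|\le\frac{Mt}3.
\]
By~\eqref{eq:heat}, $\E F(\vec y_k\pm t\vec w)\le F(\vec x\pm t\vec w)+\frac12k\Gamma s^2$. By definition, $\E F(\vec y_k)=F(\vec x)+\frac12k\Gamma s^2-\beta_k$. Therefore
\[
\E\phi(\vec y_k)-\phi(\vec x)\le\inf_{t>0}\Bigl(\frac{2\beta_p}{t^2}+\frac{2Mt}3\Bigr)\le3(M^2\beta_p)^{1/3}\le\frac{C\Theta}h,
\]
where the last step is Lemma~\ref{lem:deficit}. The function $\phi$ is $M$-Lipschitz. The Poincar\'e inequality gives $\E|\phi(\vec y_k)-\E\phi(\vec y_k)|\le Ms\sqrt k\le Mr$, and~\eqref{eq:close} gives $\E|\phi(\vec x_k)-\phi(\vec y_k)|\le3Mr$. Adding the three estimates and using $Mhr=\sqrt q\le\Theta$ proves the lemma.
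\end{proof}

\subsection{Behavior at a Saddle Point}
The next lemma is the central step. Near a saddle point, either the descent term $\Theta$ is large or $\Lambda$ increases on average.

\begin{lemma}\label{lem:escape}
For every $\vec x$,
\[
\eta\sum_{k=0}^{p-1}\bigl(\E_{\vec x}\Lambda(\vec x_k)-\Lambda(\vec x)\bigr)\ge2\cdot10^{-4}\cdot\mathbf 1\{h\Lambda(\vec x)\ge\iota\}-C\Theta.
\]
\end{lemma}
\begin{proof}
Write $\Lambda_0=\Lambda(\vec x)$. If $\Lambda_0=0$, the left side is nonnegative and the claim holds. Otherwise choose $\vec w$ in Lemma~\ref{lem:persist} with $\phi(\vec x)=-\Lambda_0$, and put
\[
A^+=\eta\sum_{k<p}(\Lambda(\vec x_k)-\Lambda_0)_+,\qquad A^-=\eta\sum_{k<p}(\phi(\vec x_k)+\Lambda_0)_+.
\]
Since $\Lambda\ge-\phi$, the left side of the lemma is at least $\E A^+-\E A^-$. Lemma~\ref{lem:persist} gives $\E A^-\le C\Theta$. It therefore suffices to prove that $h\Lambda_0\ge\iota$ implies
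\begin{equation}\label{eq:goal}
\E A^++\E A^-+10\sqrt q\ge2\cdot10^{-4}.
\end{equation}

\emph{(i) Reflection.} Let $\zeta_k=\langle\vec w,\vec z_k\rangle$. Run a second copy $\vec x_k'$ of~\eqref{eq:chain} from $\vec x$, with the same $W_k$ and with $\vec z_k-2\zeta_k\vec w$ in place of $\vec z_k$. The two copies have the same law. Their difference $\vec d_k=\vec x_k-\vec x_k'$ satisfies $\vec d_0=\vec 0$ and
\[
\vec d_{k+1}=(\Id-\eta\vec H_k)\vec d_k+2s\zeta_k\vec w+(\bm\nu_k-\bm\nu_k'),\qquad\vec H_k=\int_0^1\nabla^2F(\vec x_k-t\vec d_k)\,\mathrm dt.
\]
Given $\mathcal F_k$, the vector $\bm\nu_k-\bm\nu_k'$ is centered and has second moment at most $16s_0^2$. Let $R^*=\max_{k\le p}\norm{\vec d_k}$. Apply~\eqref{eq:close} to each copy and Doob's inequality to $\sum_t\zeta_t$. This gives
\begin{equation}\label{eq:rstar}
\E R^*\le6r+4s\sqrt p\le10r.
\end{equation}

\emph{(ii) Normalization.} Put $\theta=1+\eta\Lambda_0$, and define the $\mathcal F_k$-measurable quantities
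\[
\pi_k=\eta\bigl[(\Lambda(\vec x_k)-\Lambda_0)_++(\phi(\vec x_k)+\Lambda_0)_++M\norm{\vec d_k}\bigr],\qquad
\vec P_k=\frac{\Id-\eta\vec H_k}{\theta(1+\pi_k)}.
\]
Since $\norm{\vec H_k}\le L$ and $\norm{\vec H_k-\nabla^2F(\vec x_k)}\le M\norm{\vec d_k}$, we have $\vec 0\preceq\Id-\eta\vec H_k\preceq(\theta+\pi_k)\Id$ and $\vec w^\top(\Id-\eta\vec H_k)\vec w\ge\theta-\pi_k$. As $\theta\ge1$,
\begin{equation}\label{eq:P}
\vec 0\preceq\vec P_k\preceq\Id,\qquad\vec w^\top(\Id-\vec P_k)\vec w\le2\pi_k.
\end{equation}
Nothing else about the Hessians will be used. If $\vec 0\preceq\vec P\preceq\Id$ and $\vec A=\Id-\vec P$, then $\vec A^2\preceq\vec A$, so for all vectors $\vec u,\vec y$,
\begin{equation}\label{eq:contract}
\norm{\vec P\vec u-\vec y}^2\le\norm{\vec u-\vec y}^2-\vec u^\top\vec A\vec u+2\vec y^\top\vec A\vec u\le\norm{\vec u-\vec y}^2+\vec y^\top\vec A\vec y.
\end{equation}

\emph{(iii) Comparison with a Gaussian martingale.} Define
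\[
B_k=2s\sum_{t<k}\theta^{-(t+1)}\zeta_t,\qquad\varsigma^2=\E B_p^2=4s^2\sum_{t<p}\theta^{-2(t+1)},\qquad\vec e_k=\theta^{-k}\vec d_k-B_k\vec w.
\]
Then $\vec e_0=\vec 0$ and
\[
\vec e_{k+1}=(1+\pi_k)\bigl(\vec P_k\theta^{-k}\vec d_k-B_k\vec w\bigr)+\pi_kB_k\vec w+\theta^{-(k+1)}(\bm\nu_k-\bm\nu_k').
\]
For $\pi\ge0$, convexity gives $\norm{\vec u+\pi\vec y}^2\le(1+\pi)(\norm{\vec u}^2+\pi\norm{\vec y}^2)$. Apply this to the first two terms, which are $\mathcal F_k$-measurable, and then use~\eqref{eq:P} and~\eqref{eq:contract}:
\begin{equation}\label{eq:rec}
\E[\norm{\vec e_{k+1}}^2\mid\mathcal F_k]\le(1+\pi_k)^3\bigl(\norm{\vec e_k}^2+3\pi_kB_k^2\bigr)+16s_0^2\theta^{-2(k+1)}.
\end{equation}

Let $\pi_*=1/2000$. Let $k_*$ be the first $k<p$ with $\sum_{t\le k}\pi_t>\pi_*$, or $p$ if there is none. This is a stopping time, and $\sum_{t<k_*}\pi_t\le\pi_*$. Multiply~\eqref{eq:rec} by the $\mathcal F_k$-measurable factor $\mathbf 1\{k<k_*\}\prod_{t\le k}(1+\pi_t)^{-3}$, take expectations and sum over $k$. The sum telescopes, and Doob's inequality gives
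\[
e^{-3\pi_*}\E\norm{\vec e_{k_*}}^2\le3\pi_*\E\max_{k\le p}B_k^2+\frac{4s_0^2}{s^2}\varsigma^2\le(12\pi_*+4\cdot10^{-4})\varsigma^2.
\]
Hence $\E\norm{\vec e_{k_*}}^2\le\varsigma^2/100$ and $\Prob(\norm{\vec e_{k_*}}>\varsigma/4)\le0.16$. Also $\Prob(|B_p|\ge\varsigma/2)\ge0.61$, because $B_p\sim\Nor(0,\varsigma^2)$. So, with probability at least $0.45$,
\begin{equation}\label{eq:dichotomy}
k_*<p\qquad\text{or}\qquad\norm{\vec d_p}\ge\theta^p\varsigma/4.
\end{equation}

\emph{(iv) The two cases.} In the first case of~\eqref{eq:dichotomy}, $A^++A^-+MhR^*\ge\sum_{k<p}\pi_k>\pi_*$. For the second, the inequality of arithmetic and geometric means gives
\[
\theta^{2p}\varsigma^2=4s^2\sum_{t<p}\theta^{2t}\ge4ps^2\theta^{p-1}\ge\frac{4h\eps^2}{\Gamma}\,e^{h\Lambda_0/4}.
\]
Here we used $p-1\ge p/2$ and $\log\theta\ge\eta\Lambda_0/2$. Since $h\ge1/\Gamma$ and $h\Lambda_0\ge\iota$, the second case and~\eqref{eq:iota} imply
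\[
MhR^*\ge\frac{M\eps h^{3/2}}{2\sqrt\Gamma}\,e^{\iota/8}\ge\frac{M\eps}{2\Gamma^2}\,e^{\iota/8}\ge\frac12>\pi_*.
\]
Thus $\E[A^++A^-+MhR^*]\ge0.45\pi_*\ge2\cdot10^{-4}$. Together with~\eqref{eq:rstar} and $Mhr=\sqrt q$, this proves~\eqref{eq:goal}.
\end{proof}

\subsection{Bound on the Negative Curvature}
Fix $\vec x_0$, and let $\tau$ be the independent geometric variable of Algorithm~\ref{alg:calm}. For a nonnegative function $u$, write $\Av[u]=\E u(\vec x_\tau)$. We have $\Prob(\tau>t)=N\,\Prob(\tau=t)$ and $\Prob(\tau=t)\le e^{k/N}\Prob(\tau=t+k)$. These facts and the Markov property give
\begin{equation}\label{eq:geo}
\E\sum_{t<\tau}u(\vec x_t)=N\Av[u],\qquad\Av\bigl[\vec x\mapsto\E_{\vec x}u(\vec x_k)\bigr]\le e^{k/N}\Av[u].
\end{equation}
By Lemma~\ref{lem:descent}, $\inf F\le\E F(\vec x_t)\le F(\vec x_0)+t\eta\eps^2$. We may therefore telescope the definition of $D$ and average over $\tau$. This shows that $\Av[D]$ is finite and that
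\begin{equation}\label{eq:epoch}
F(\vec x_0)-\E F(\vec x_\tau)=\eta N\bigl(\Av[D]-2\eps^2\bigr).
\end{equation}

\begin{lemma}\label{lem:average}
$\displaystyle\Av[\Lambda]\le C\Bigl(\iota^{5/4}\bigl(M^2\Av[D]\bigr)^{1/4}+\frac{\iota^2}{\eta N}\Bigr).$
\end{lemma}
\begin{proof}
Put $\lambda=\Av[\Lambda]\le L$. Take a window $p\le N$ with $h\Gamma\ge1$, and apply $\Av$ to Lemma~\ref{lem:escape}. By~\eqref{eq:geo}, the left side is at most $h(e^{p/N}-1)\lambda\le2h^2\lambda/(\eta N)$. Also by~\eqref{eq:geo}, $\Av[\bar\Lambda]\le e^2\lambda$ and $\Av[q]\le3e^2\bar q$, where $\bar q=M^2h^4\Av[D]$. H\"older's inequality then gives
\[
\Av[\Theta]\le C\bigl((\bar q(1+h\lambda))^{1/3}+\bar q^{1/2}\bigr).
\]
Consequently,
\begin{equation}\label{eq:tail}
\Prob\bigl(\Lambda(\vec x_\tau)\ge\iota/h\bigr)\le C\Bigl(\bigl(\bar q(1+h\lambda)\bigr)^{1/3}+\frac{h^2\lambda}{\eta N}\Bigr).
\end{equation}
The term $\bar q^{1/2}$ has been dropped because it is at most $\bar q^{1/3}$ when $\bar q\le1$, while~\eqref{eq:tail} is trivial when $\bar q>1$.

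If $\lambda\le4\iota/(\eta N)$, the lemma holds. Otherwise, for $\gamma\in[\lambda/2,L]$ take $p=\lceil\iota/(\eta\gamma)\rceil$. Since $\iota/(\eta\gamma)\ge1$, we have $\iota/\gamma\le h\le2\iota/\gamma$. It follows that $h\Gamma\ge1$, $p\le N$ and $h\lambda\le4\iota$. Then~\eqref{eq:tail} gives
\[
\Prob\bigl(\Lambda(\vec x_\tau)\ge\gamma\bigr)\le C\Bigl(\frac{(\iota^5M^2\Av[D])^{1/3}}{\gamma^{4/3}}+\frac{\iota^2\lambda}{\eta N\gamma^2}\Bigr).
\]
Integrating over $\gamma$,
\[
\lambda\le\frac\lambda2+\int_{\lambda/2}^L\Prob\bigl(\Lambda(\vec x_\tau)\ge\gamma\bigr)\,\mathrm d\gamma\le\frac\lambda2+C\Bigl(\frac{\iota^5M^2\Av[D]}{\lambda}\Bigr)^{1/3}+\frac{C\iota^2}{\eta N}.
\]
One of the last two terms is at least $\lambda/4$, and either alternative proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:proofmain}
First run all $J$ epochs with linearized steps. Given the history up to the choice of $\Sig_j$, the preceding lemmas apply to epoch $j$. Denote the corresponding conditional average by $\Av_j$. The value of the objective does not depend on the coordinates used, so~\eqref{eq:epoch} telescopes across epochs:
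\begin{equation}\label{eq:total}
\frac1J\sum_{j=1}^J\E\Av_j[D]\le2\eps^2+\frac\Delta{\eta T}\le3\eps^2.
\end{equation}
Lemma~\ref{lem:descent} gives $\norm{\nabla F}^2\le2(D-\eps^2)$, and hence $\E\norm{\nabla f(\hat{\vec x})}^2_{\hat\Sig}\le4\eps^2$. Lemma~\ref{lem:average}, Jensen's inequality and~\eqref{eq:total} give
\[
\E\lambda_-\bigl(\hat\Sig^{1/2}\nabla^2f(\hat{\vec x})\hat\Sig^{1/2}\bigr)=\frac1J\sum_{j=1}^J\E\Av_j[\Lambda]\le C\Bigl(\iota^{5/4}\sqrt{M\eps}+\frac{\iota^2}{\eta N}\Bigr).
\]
By Proposition~\ref{prop:step} and~\eqref{eq:geo}, the expected number of probes is at most
\[
T\bigl(17+9(4\eps^2+\sigma^2)/\kappa^2\bigr)\le53\,T.
\]

It remains to pass to the actual run. Couple the two runs so that they share all randomness except the dithers. Suppose that they agree up to some probe. Given the history and the new $\vec u$, the two recorded values are Gaussian with variance $\kappa^2$. By Assumption~\ref{as:smooth} and $\Sig\preceq\Id$, their means differ by at most $\mu L\norm{\vec u}^2/2$. A maximal coupling of the two values fails with probability at most $\mu L\norm{\vec u}^2/(2\sqrt{2\pi}\kappa)$. The mean of this quantity over $\vec u$ is at most $\mu Ld/(5\kappa)$.

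Summing over the probes of the linearized run, the probability that the runs ever disagree is at most $53T\mu Ld/(5\kappa)\le\delta$. Let $\mathcal G$ be the event that they agree throughout. The three quantities in the theorem are nonnegative, and on $\mathcal G$ they equal their linearized counterparts. This proves~\eqref{eq:cost}--\eqref{eq:second}.\qed

\subsection{Proof of Corollary~\ref{cor:sosp}}
Let $\iota$ be as in~\eqref{eq:iota}, and let $C_0\ge3$ be an absolute constant chosen below. Apply Theorem~\ref{thm:main} with accuracy $\eps'=\eps/(C_0\iota^{5/2})$, with $\delta=1/12$ and $J=1$, and with $T=N=\lceil\Delta/(\eta\eps'^2)\rceil$. The corresponding logarithm satisfies $\iota'\le\iota+8\log(C_0\iota^{5/2})\le C\iota\log C_0$. The hypothesis $\eps^3\le M\Delta^2$ gives $\eps^2/\Delta\le\sqrt{M\eps}$. So the right side of~\eqref{eq:second} is at most
\[
C\Bigl(\frac{(\log C_0)^{5/4}}{\sqrt{C_0}}+\frac{(\log C_0)^2}{C_0^2}\Bigr)\sqrt{M\eps}.
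\]
Choose $C_0$ so that this is at most $\sqrt{M\eps}/12$ and $4\eps'^2\le\eps^2/12$. There are four ways to fail: $\mathcal G$ does not occur; or it occurs and the gradient exceeds $\eps$, the negative curvature exceeds $\sqrt{M\eps}$, or more than $636\,T$ passes are used. By the theorem and Markov's inequality, each has probability at most $1/12$. Finally, $\Gamma\Delta\ge\eps^2$ gives $T\le C\iota^{10}\,\Gamma\Delta(\sigma^2+\eps^2)/\eps^4$.\qed

\section{Lower Bound}
\label{app:lower}
We prove Proposition~\ref{prop:lower} by reducing to the estimation of a Gaussian mean, as in~\cite{duchi}. The treatment of reused samples follows~\cite[Lemmas~6.1 and~6.2]{zhang26}.

Take the initial point to be $\vec 0$, and let $k=\lfloor\Gamma\Delta/(128\eps^2)\rfloor$. The hypotheses give $4\le k\le d$ and $\Gamma/k\le L$. Write $\vec x'$ for the first $k$ coordinates of $\vec x$, and set
\[
\ell(\vec x;\bm\xi)=\frac\Gamma{2k}\norm{\vec x'}^2-\langle\vec v+\bm\xi,\vec x'\rangle,\qquad\bm\xi\sim\Nor\Bigl(\vec 0,\frac{\sigma^2}k\Id_k\Bigr).
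\]
The hidden vector $\vec v$ is drawn once from $\Nor(\vec 0,(64\eps^2/k)\Id_k)$. The Hessian is constant, with norm at most $L$ and trace $\Gamma$, and the gradient variance is $\sigma^2$. With probability at least $3/4$ we have $\norm{\vec v}\le16\eps$. In that case the gap $k\norm{\vec v}^2/(2\Gamma)$ is at most $\Delta$, and the instance is admissible. The algorithm therefore succeeds with overall probability at least $1/2$. Success means that $(\Gamma/k)\hat{\vec x}'$ lies within distance $\eps$ of $\vec v$.

Suppose that $P\le\frac k2\max\{1,\sigma^2/(64\eps^2)\}$. Orthogonalize each query against the earlier queries on the same minibatch. The query is then either redundant or reveals $\langle\vec v,\vec a\rangle$ plus a fresh $\Nor(0,\sigma^2/k)$ error, where the unit vector $\vec a$ is determined by the past. Let $\vec A$ be the sum of the matrices $\vec a\vec a^\top$. Its rank and trace are at most $P$. Given the transcript, $\vec v$ is Gaussian with covariance
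\[
\frac{64\eps^2}k\Bigl(\Id+\frac{64\eps^2}{\sigma^2}\vec A\Bigr)^{-1},
\]
where for $\sigma=0$ the inverse is read as the projection onto $\ker\vec A$.

By the bound on $P$, the matrix $\vec A$ has $k'\ge k/2\ge2$ eigenvalues that are at most $\sigma^2/(64\eps^2)$. On the corresponding eigenspace, every posterior variance is at least $32\eps^2/k\ge16\eps^2/k'$. The posterior density of the projection of $\vec v$ is therefore at most $(k'/(32\pi\eps^2))^{k'/2}$. A ball of radius $\eps$ in that space has volume at most $(2\pi e\eps^2/k')^{k'/2}$. So the probability of success is at most $(e/16)^{k'/2}<1/2$, a contradiction. Hence
\[
P>\frac k2\max\Bigl\{1,\frac{\sigma^2}{64\eps^2}\Bigr\}\ge\frac{\Gamma\Delta(\sigma^2+\eps^2)}{C\eps^4},
\]
as claimed.\qed

\end{document}
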